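# Discovery with Probabilistic Expert Advice: Minimax Waiting Time and Rare Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a strategy must lag behind the omniscient oracle in the discovery problem of Bubeck, Ernst and Garivier. There are $K$ experts with disjoint sets of interesting items. With probability $1-\delta$, the strategy must bring every missing mass down to $\lambda$, while the oracle is asked to reach $\mu<\lambda$. We prove that the minimax number of extra requests is $(1+o(1))K\log(K/\delta)/\mathrm{kl}(\mu,\lambda)$ as $K\to\infty$. One algorithm attains this value at all levels at once, with a finite-time bound in which the lag does not grow with the oracle's waiting time. The bound contains an iterated logarithm, which we show cannot be removed. For uniform experts on $N$ items, the algorithm is macroscopically optimal once the number of interesting items is large compared to $\log\log N$. Good-UCB does no better than uniform sampling below $\sqrt{N\log N}$.

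## 1 Introduction

A countable set $\mathcal X$ contains a subset $A$ of interesting items. A learner queries $K$ experts, one at a time, and expert $i$ answers with an independent draw from an unknown distribution $P_i$. An interesting item is useful only the first time it is seen, so each expert wears out as it is used. We ask how many requests the learner has to waste because it cannot see which experts are worn out.

### 1.1 Motivation

Bubeck, Ernst and Garivier (2013) introduced this model to describe the search for dangerous contingencies in a power system. Their algorithm, Good-UCB, adds a confidence bonus to the missing mass estimator of Good (1953). Their main theorem compares its waiting time with that of an oracle that knows all the answers in advance.

Dangerous contingencies are rare, but the bonus of Good-UCB is the same whether the missing mass is $1/2$ or $10^{-4}$. The experiments of Bubeck et al. already indicated that it ought to shrink with the missing mass. In a related model for influencer marketing, Lagrée et al. (2017) prove a waiting time bound with a bonus that scales with the *initial* mass of an expert. Both bonuses grow with the logarithm of time. The problem is also close to rotting bandits, for which Seznec et al. (2019) bound the cumulative regret by averaging over windows of recent rewards. As far as we know, no lower bound on the lag has been published, and its correct order has remained open.

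### 1.2 Setting and Notation

Let $K\ge2$, and let $(X_{i,n})_{i\le K,\,n\ge1}$ be independent, with $X_{i,n}\sim P_i$. At time $t$ a strategy selects an expert $I_t$ using the past and possibly some independent randomness. It receives the next unused draw of that expert and learns whether this draw lies in $A$. We write $n_{i,t}$ for the number of requests to expert $i$ up to time $t$. As in the analysis of Bubeck et al., we assume throughout:

**(i)** no element of $A$ lies in the supports of two different experts.

The missing mass of expert $i$ after $n$ requests is $R_{i,n}=P_i(A\setminus\{X_{i,1},\dots,X_{i,n}\})$. The waiting times of the strategy and of the omniscient oracle are
$$T(\lambda)=\inf\{t\ge0:\max_i R_{i,n_{i,t}}\le\lambda\},\qquad T^*(\lambda)=\sum_{i=1}^K T_i^*(\lambda),$$
where $T_i^*(\lambda)=\inf\{n\ge0:R_{i,n}\le\lambda\}$. Clearly $T(\lambda)\ge T^*(\lambda)$.

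For levels $0\le\mu<\lambda<1$ and a confidence parameter $\delta\in(0,1)$, we put
$$\varepsilon=\lambda-\mu,\qquad L=\log(K/\delta),$$
and call $T(\lambda)-T^*(\mu)$ the *lag*. The Kullback–Leibler divergence between Bernoulli distributions satisfies
$$\mathrm{kl}(\mu,\lambda)=\int_\mu^\lambda\frac{x-\mu}{x(1-x)}\,dx,\qquad \frac{\varepsilon^2}{2\lambda}\le \mathrm{kl}(\mu,\lambda)\le\frac{\varepsilon^2}{\lambda(1-\lambda)}.\tag{1}$$
The upper bound holds because the integrand, which equals $(1-\mu/x)/(1-x)$, is increasing.

### 1.3 Contribution and Content of the Paper

Theorem 2 of Bubeck et al. (2013) states the following for Good-UCB tuned with a parameter $c>0$. For $S\ge1$, with probability at least $1-K/(cS^c)$, for all $\lambda$,
$$T(\lambda)\le T^*(\mu)+KS\log\big(8T^*(\mu)+16KS\log(KS)\big),\qquad \mu=\lambda-\frac3S-2(1+\sqrt2)\sqrt{\frac{c+2}{S}}.$$
In terms of $\varepsilon$ and the failure probability $\delta$, this bound on the lag is at least of order
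$$\frac{K}{\varepsilon^2}\Big(L+\log\big(T^*(\mu)+1/\varepsilon\big)\Big).$$

In Section 2 we describe an algorithm, KL-Good-UCB, and prove our main result, Theorem 1. It implies that, for a numerical constant $C'$ and with probability at least $1-\delta$,
$$T(\lambda)\le T^*(\mu)+C'\,\frac{K\lambda}{\varepsilon^2}\Big(L+\log\log\frac e\varepsilon\Big)\qquad\text{for all }0\le\mu<\lambda<1.\tag{2}$$
The lag gains a factor $\lambda$, so at constant relative precision it scales like $1/\lambda$ instead of $1/\lambda^2$. It no longer depends on $T^*$, and $\log(1/\varepsilon)$ becomes an iterated logarithm. Theorem 1 also identifies the leading term as $KL/\mathrm{kl}(\mu,\lambda)$.

In Section 3 we show that this leading term is optimal as $K\to\infty$, constant included, even among strategies that know $\mu$ and $\lambda$. We also show that the iterated logarithm in (2) is necessary for every $K\ge2$. We do not determine the best constants for fixed $K$.

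Section 4 treats the macroscopic limit with rare items, where the gain over Good-UCB appears at first order. Two technical lemmas are proved in the appendix.

## 2 The KL-Good-UCB Algorithm

Like Good-UCB, our algorithm queries the expert with the largest upper confidence bound on its missing mass. As in KL-UCB (Garivier and Cappé, 2011), the bound comes from inverting a test. We present the test in Section 2.1, the algorithm in Section 2.2, and the analysis in Section 2.3.

### 2.1 Testing the Missing Mass

Consider one expert, and drop the index $i$. Let $O_n(x)$ be the number of occurrences of $x$ in $X_1,\dots,X_n$. Let $A_n=\{x\in A:O_n(x)\ge1\}$, and let $n_0$ be the number of draws outside $A$.

Among the $\binom nw$ ways to delete $w$ observations, let $\pi_{n,w}$ be the proportion that keep at least one copy of every item of $A_n$. Thus $1-\pi_{n,1}$ is the Good–Turing estimator. These proportions can be computed in polynomial time from the identity
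$$\sum_{w=0}^n\binom nw\pi_{n,w}\,\theta^w=(1+\theta)^{n_0}\prod_{x\in A_n}\big((1+\theta)^{O_n(x)}-\theta^{O_n(x)}\big).\tag{3}$$
Our test statistic is the nondecreasing function
$$M_n(\lambda)=\sum_{w=1}^n\frac{\pi_{n,w}}{w(1-\lambda)^w},\qquad\lambda\in[0,1).$$

Its form follows the compression bounds of Campi and Garatti (2023, Theorem 1). If $k$ interesting items have been seen, each exactly once, then $\pi_{n,w}=\binom{n-w}k/\binom nk$, and $M_n$ is their function with different weights. Their bound depends on the size of the compressed sample, which here would be the total number of discoveries. That number overstates the missing mass of a worn-out expert, so we keep track of multiplicities.

**Proposition 1.** *For every $n\ge1$, $\mathbb E\,M_n(R_n)\le1+\log n$.*

**Proof.** Note that $R_n<1$ almost surely. Let $E$ be the event that the last $w$ draws bring no new interesting item. By exchangeability,
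$$\mathbb E\big[\pi_{n,w}(1-R_n)^{-w}\big]=\mathbb E\big[\mathbf 1_E(1-R_n)^{-w}\big].$$
On $E$ we have $R_n=R_{n-w}$, and $\mathbb P(E\mid X_1,\dots,X_{n-w})=(1-R_{n-w})^w$. So this expectation is at most $1$. Divide by $w$ and sum. ∎

To measure the power of the test, we use a smoothed Good–Turing estimator, which is nondecreasing in $s$:
$$\hat R_n(s)=\frac1n\sum_{x\in A_n}s^{O_n(x)-1},\qquad s\in(0,1].$$
One should think of $\hat R_n(w/n)$ as an estimate of the missing mass $w$ draws earlier. The next lemma is deterministic, and is proved in the appendix.

**Lemma 1.** *Let $0<\nu<\lambda<1$ and $1\le w\le n$, and suppose that $\hat R_n(w/n)\le\nu$. Let $y\ge2$. Then $M_n(\lambda)\ge e^y/(2y)$ in each of the following cases:*

*(a) $y\le w\,\mathrm{kl}(\nu,\lambda)$;*

*(b) $y\le w(\lambda-\nu)/2$ and $w/n\le(\lambda-\nu)/(2\lambda)$.*

### 2.2 The Algorithm

A plain union bound over sample sizes would cost $\log n$. We avoid this by spending most of the error probability on sample sizes divisible by a large power of two. Let $\mathrm{odd}(n)$ be the largest odd divisor of $n$, and set
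$$\kappa(n)=\log\big(\mathrm{odd}(n)(1+\log_2n)\big)\quad(n\ge1),\qquad\kappa(0)=0.$$
For all integers $k\ge1$ and $j\ge0$ we have $1+j+\log_2k\le(1+j)k$. Hence
$$\kappa(k2^j)\le\log\big(k^2(1+j)\big),\qquad\sum_{n\ge1}e^{-2\kappa(n)}\le\sum_{k\text{ odd}}\frac1{k^2}\sum_{j\ge0}\frac1{(1+j)^2}=\frac{\pi^4}{48}<2.1.\tag{4}$$

Let $\Gamma_n=5e^{L+3\kappa(n)}$, and let $M_{i,n}$ be the statistic built from the first $n$ draws of expert $i$. The index of this expert is
$$B_{i,n}=\sup\{\lambda\in[0,1):M_{i,m}(\lambda)<\Gamma_m\text{ for all }1\le m\le n\}.$$
The set on the right contains $0$, and $B_{i,0}=1$.

> **Algorithm 1 (KL-Good-UCB, with parameter $\delta$).** For $t=1,2,\dots$:
> 1. Choose $I_t\in\arg\max_i B_{i,n_{i,t-1}}$.
> 2. Request a draw from expert $I_t$ and recompute its index.

### 2.3 Time-uniform Analysis of the KL-Good-UCB Algorithm

The analysis compares both $R_n$ and $\hat R_n$ with the deterministic curve
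$$r(t)=\sum_{x\in A}P(x)e^{-tP(x)}.$$
The next lemma, also proved in the appendix, collects all the fluctuations of one expert in a single variable.

**Lemma 2.** *There is a function $Z\ge1$ of the sequence $(X_n)$, with $\mathbb E e^{Z/2}\le e^{5/2}$, such that the following holds. Write $z(a,b)=Z+2\kappa(a)+2\kappa(b)$. For all integers $m\ge0$, $h\ge1$ and $n\ge w\ge1$,*
$$r(m+h)\le R_m+\frac{z(m,h)}h,\tag{5}$$
$$\sqrt{\hat R_n(w/n)}\le\sqrt{r(n-w)}+4\sqrt{\frac{z(n,w)}n}.\tag{6}$$

We can now state the main result.

**Theorem 1.** *There is a numerical constant $C$ such that, under assumption (i), KL-Good-UCB satisfies with probability at least $1-\delta$, simultaneously for all $0\le\mu<\lambda<1$ and all $\eta\in(0,1]$,*
$$T(\lambda)\le T^*(\mu)+(1+\eta)\frac{KL}{\mathrm{kl}(\mu,\lambda)}+\frac{C}{\eta^5}\,\frac{\lambda}{\varepsilon^2}\Big(L+K\log(1+L)+K\log\log\frac e\varepsilon\Big).$$

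Taking $\eta=1$ and using (1) gives (2). By (1) again, the ratio of the last term to $KL/\mathrm{kl}(\mu,\lambda)$ is at most
$$\frac{C}{\eta^5(1-\lambda)}\Big(\frac1K+\frac{\log(1+L)+\log\log(e/\varepsilon)}L\Big).\tag{7}$$

Informally, there are two kinds of experts. If the oracle samples an expert for a long time, the test already has enough data when the oracle stops, and almost nothing is wasted. For the other experts the sample size is moderate, the penalty $\kappa$ is small, and about $L/\mathrm{kl}(\mu,\lambda)$ further draws suffice.

**Proof.** *Reduction to one expert.* Let $Z_i$ be the variable of Lemma 2 for expert $i$. Consider the event
$$\xi=\{M_{i,n}(R_{i,n})<\Gamma_n\text{ for all }i\text{ and }n\ge1\}\cap\Big\{\sum_iZ_i\le5K+2L\Big\}.$$
Since $1+\log n\le e^{\kappa(n)}$, Proposition 1, Markov's inequality and (4) show that the first condition fails with probability at most $2.1\,\delta/5$. The $Z_i$ are independent, so the second fails with probability at most $e^{-L}\le\delta/2$. Thus $\mathbb P(\xi)\ge1-\delta$. We work on $\xi$. Since $R_{i,n}$ is nonincreasing in $n$, we have $B_{i,n}\ge R_{i,n}$ for all $i$ and $n$.

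Let $U_i(\lambda)=\inf\{n\ge1:M_{i,n}(\lambda)\ge\Gamma_n\}$. Then $B_{i,n}\le\lambda$ for $n\ge U_i(\lambda)$. Just before any request made at a time $t\le T(\lambda)$, some missing mass exceeds $\lambda$, so the selected expert has an index larger than $\lambda$. Therefore
$$T(\lambda)\le\sum_iU_i(\lambda).$$

Put $d=\mathrm{kl}(\mu,\lambda)$, $v=\lambda/\varepsilon^2$ and $J=\log(e/\varepsilon)$. We shall deduce from (5) and (6) alone that, for a numerical constant $C_0$,
$$U_i(\lambda)\le T_i^*(\mu)+(1+\eta)\frac Ld+\frac{C_0}{\eta^5}\,v\,\zeta_i,\qquad\zeta_i=Z_i+\log\big((1+L)J\big).\tag{8}$$
Summing over $i$ then proves the theorem, since $\log(1+L)\ge1/2$ absorbs the term $5K$.

*Preliminaries.* Fix an expert with $\tau=T_i^*(\mu)<\infty$, and drop the index $i$. Note that $1/\varepsilon\le v\le1/\varepsilon^2$. Let $u=2^j$ be the power of two with $v/2<u\le v$. Then $1+j\le3J$, so (1) and (4) give
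$$du\ge\tfrac14,\qquad\kappa(ku)\le\log(3Jk^2)\quad\text{for all integers }k\ge1.\tag{9}$$
Squaring (6) shows that, for any $\theta>0$,
$$r(n-w)\le\lambda\ \text{ and }\ \frac{z(n,w)}n\le\frac\theta v\quad\Longrightarrow\quad\hat R_n(w/n)\le r(n-w)+(8\sqrt\theta+16\theta)\varepsilon.\tag{10}$$
Let $k_0=\lceil\tau/u\rceil$ and $m=k_0u$, so that $R_m\le\mu$ and $m\le\tau+v$. Finally, let $D=L+Z+2+4\kappa(m)\ge3$.

*Case 1: $k_0\ge3200JD$.* Here $m\ge1600JvD$. Let $w$ be the largest power of two not exceeding $m\varepsilon/(100\lambda J)$. The latter quantity is at least $16D/\varepsilon$, so
$$w\ge\frac{8D}\varepsilon,\qquad s:=\frac wm\le\frac{\varepsilon}{100\lambda J}.$$
As $w\le m$ is a power of two, $\kappa(w)\le\kappa(m)$, and so $z(m,w)\le D$. By (5),
$$r(m+w)\le\rho:=\mu+\varepsilon/8.$$

We carry this bound backwards in time. Since $P(A)\le1$, Jensen's inequality gives $r(at)\le r(t)^a$ for $0<a\le1$. Also $\log(1/\rho)\le\log(8/\varepsilon)\le3J$. Hence
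$$r(m-w)\le\rho^{(1-s)/(1+s)}\le\rho^{1-2s}\le\rho\,e^{6sJ}\le\rho+12sJ\lambda\le\mu+\varepsilon/4.$$
Now (10), with $n=m$ and $\theta=1/1600$, gives $\hat R_m(s)\le\nu:=\mu+\varepsilon/2$. We have $s\le\varepsilon/(4\lambda)$ and $w\varepsilon/4\ge2D$, so Lemma 1(b) yields
$$M_m(\lambda)\ge\frac{e^{2D}}{4D}\ge e^D\ge\Gamma_m.$$
Thus $U(\lambda)\le m\le\tau+v$, and (8) holds.

*Case 2: $k_0<3200JD$.* In this case $O(\cdot)$ hides only numerical constants. If $k_0\ge1$, then (9) gives $D=O\big((1+L)ZJ\sqrt{k_0}\big)$, and hence $\sqrt{k_0}=O\big((1+L)ZJ^2\big)$. So in all cases $\log(1+k_0)=O(\zeta)$.

For a parameter $\omega\ge e$, define
$$h=u\lceil\omega\zeta\rceil,\qquad w=u\Big\lceil\frac{(1+\eta)L}{du}+\omega\zeta\Big\rceil,\qquad n=m+h+w.$$
By (9), $n/u\le k_0+8L+2\omega\zeta+2$, and each of $\kappa(m),\kappa(h),\kappa(w),\kappa(n)$ is at most $\log(3J(n/u)^2)$. So there is a numerical constant $C_1$ such that
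$$\max\{z(m,h),\ z(n,w),\ \log\Gamma_n-L\}\le C_1\zeta\log\omega=\frac{\theta\omega\zeta}2,\qquad\theta:=\frac{2C_1\log\omega}\omega.\tag{11}$$
Choose $\omega=C_2\eta^{-5}$, where the numerical constant $C_2\ge128$ is large enough that $25\sqrt\theta\le(\eta/8)^2$ for all $\eta\in(0,1]$.

Since $n\ge h\ge\omega\zeta v/2$, both $z(m,h)/h$ and $z(n,w)/n$ are at most $\theta/v$. By (5),
$$r(n-w)=r(m+h)\le\mu+\theta\varepsilon\le\lambda.$$
Then (10) gives
$$\hat R_n(w/n)\le\mu+25\sqrt\theta\,\varepsilon\le\nu:=\mu+(\eta/8)^2\varepsilon.$$

The integrand in (1) is increasing, so the interval $[\mu+\eta\varepsilon/8,\lambda]$ carries at least a fraction $1-\eta/8$ of the integral. On that interval $x-\nu\ge(1-\eta/8)(x-\mu)$. It follows that $\mathrm{kl}(\nu,\lambda)\ge(1-\eta/4)d$, and
$$y:=w\,\mathrm{kl}(\nu,\lambda)\ge(1-\eta/4)\big((1+\eta)L+\omega\zeta/4\big)\ge2.$$
We apply Lemma 1(a), together with $\log(2y)\le\eta y/4+\log(8/\eta)$ and $(1-\eta/4)^2\ge1/(1+\eta)$. This gives
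$$\log M_n(\lambda)\ge(1-\eta/4)y-\log\frac8\eta\ge L+\frac{\omega\zeta}8-\log\frac8\eta\ge L+\frac{\omega\zeta}{16}\ge\log\Gamma_n,$$
where the last step uses (11) and $\theta\le1/8$. Hence
$$U(\lambda)\le n\le\tau+(1+\eta)L/d+(2\omega\zeta+3)v,$$
which proves (8). ∎

**Remark.** If $\delta$ is not given in advance, one can compute the indices at time $t$ with a nonincreasing sequence $\delta_t$. Fix $t_0\ge1$ and take the event $\xi$ for $\delta=\delta_{t_0}$. The indices are valid from time $t_0$ on, and (8) holds for all $\delta$ at once. So, with probability at least $1-\delta_{t_0}$, every $t$ with $t_0\le t\le T(\lambda)$ is at most $t_0$ plus the bound of Theorem 1 with $L=\log(K/\delta_t)$. A polynomially decaying $\delta_t$ brings back a logarithm of time, as in Good-UCB, but keeps the factor $\lambda$.

## 3 Lower Bounds

We now show that neither the leading term of Theorem 1 nor the iterated logarithm is an artifact of the algorithm.

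### 3.1 Optimality of the Leading Term

**Theorem 2.** *For every $\eta\in(0,1)$ there is $K_0$ such that the following holds. Let $K\ge K_0$, $\delta\in(0,1/2]$ and $0\le\mu<\lambda\le1-\eta$. For every strategy, possibly depending on these parameters, there is a finite instance satisfying (i) on which*
$$\mathbb P\Big(T(\lambda)>T^*(\mu)+(1-\eta)\frac{KL}{\mathrm{kl}(\mu,\lambda)}\Big)>\delta.$$

The proof is a change of measure in the tradition of Lai and Robbins (1985). We hide about $K/\log^3K$ productive experts among the others. They are few enough to cost the oracle little, and numerous enough that finding all of them forces the term $\log K$.

**Proof.** The symbols $O$ and $o$ refer to $K\to\infty$ with $\eta$ fixed, uniformly in $\delta,\mu,\lambda$ and the strategy. Note that $L\to\infty$. Put $d=\mathrm{kl}(\mu,\lambda)$ and
$$\gamma=\frac1{\log K},\qquad q=\lambda+\gamma\varepsilon,\qquad n=\Big\lceil\frac{(1-\eta/2)L}d\Big\rceil,\qquad N=1+\Big\lfloor\frac{n\mu q}{\gamma^2\varepsilon}\Big\rfloor.$$
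For large $K$ we have $q\le1-\eta/2$. By (1), $d\le\varepsilon/\eta$ and $\mathrm{kl}(\mu,q)=d+O(\gamma\varepsilon^2/\lambda)=(1+o(1))d$. Consequently
$$1/\varepsilon=O(n),\qquad n\,\mathrm{kl}(\mu,q)=(1-\eta/2+o(1))L.\tag{12}$$

Each expert has its own $N$ interesting items and one uninteresting item. A *weak* expert gives mass $\mu/N$ to each of its interesting items, and a *strong* expert gives mass $q/N$. Make each expert strong independently with probability $\gamma^3$. Let $F$ be the event in the theorem. It suffices to prove $\mathbb P(F)>\delta$ under this prior, so suppose that $\mathbb P(F)\le\delta$.

*The oracle is fast.* A weak expert has $T_i^*(\mu)=0$. A strong expert, from any state, reaches level $\mu$ after an expected number of further draws at most
$$\bar T=\sum_{N\mu/q<k\le N}\frac N{qk}.$$
If $N=1$, then $\bar T\le1/\varepsilon$. Otherwise $\mu>0$ and $N/(q\mu)\le2n/(\gamma^2\varepsilon)$. The sum then has at most $1+2N\varepsilon/q$ terms, each at most $\min(1/\mu,N/q)$, so
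$$\bar T\le\sqrt{\frac N{q\mu}}+\frac{2N\varepsilon}{q\mu}.$$
In both cases (12) gives $\bar T=O(n/\gamma^2)$. Hence $\mathbb E\,T^*(\mu)\le K\gamma^3\bar T=o(Kn)$.

*Many experts remain in doubt.* Let $Y_{i,k}$ count the interesting draws, with multiplicity, among the first $k$ draws of expert $i$. Let $\Lambda_{i,k}$ be the likelihood ratio of strong against weak for these $k$ draws.

For a weak expert, $\log\Lambda_{i,k}$ is a random walk with drift $-\mathrm{kl}(\mu,q)$. Its steps are constant if $\mu=0$. Otherwise, using $\log x\le(x-1)/\sqrt x$ for $x\ge1$, their variance is at most
$$2\mu\log^2\frac q\mu+2\log^2\frac{1-\mu}{1-q}\le\frac{2(q-\mu)^2}q+\frac{2(q-\mu)^2}{(1-q)^2}=O(d).$$
By (12) and the inequalities of Kolmogorov and Markov, a weak expert satisfies
$$\Lambda_{i,k}\ge e^{-(1-\eta/4)L}\quad\text{and}\quad Y_{i,k}\le n\mu/\gamma\tag{13}$$
for all $k\le n$, with probability at least $1-O(1/L)-\gamma=1-o(1)$.

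Let $t=\lfloor(1-\eta/4)Kn\rfloor$. Let $\mathcal I$ be the set of experts that have $n_{i,t}\le n$ and satisfy (13) at $k=n_{i,t}$. This set is determined by the history $\mathcal H$ up to time $t$. At least $\eta K/4$ experts have $n_{i,t}\le n$. The expected number of experts that are strong, or violate (13) for some $k\le n$, is $o(K)$. So $|\mathcal I|\ge\eta K/8$ with probability $1-o(1)$.

A strong expert in $\mathcal I$ has missing mass at least $q(1-n\mu/(\gamma N))>\lambda$ at time $t$, which forces $T(\lambda)>(1-\eta/4)Kn$. Since $(1-\eta/2)n\ge(1-\eta)L/d$, we obtain
$$\{\mathcal I\text{ contains a strong expert}\}\cap\{T^*(\mu)\le\eta Kn/4\}\subset F.\tag{14}$$

*Change of measure.* Define
$$E=\Big\{|\mathcal I|\ge\frac{\eta K}8,\ \ \sum_{i\notin\mathcal I}T_i^*(\mu)\le\frac{\eta Kn}8\Big\}.$$
Let $E_0$ be the part of $E$ on which all experts in $\mathcal I$ are weak. Let $E_1$ be the part of $E$ on which exactly one expert $i\in\mathcal I$ is strong, and this expert has $T_i^*(\mu)\le n+2\bar T$. By (14) and the estimates above, for large $K$,
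$$\mathbb P(E_0)\ge1-o(1)-\mathbb P(F)\ge1/3.$$
Moreover $n+2\bar T=o(Kn)$, so (14) also gives $E_1\subset F$.

The likelihood of $\mathcal H$ factorizes over the experts. Given $\mathcal H$, the pairs formed by the type and the unused draws of each expert are therefore independent. The posterior odds that $i\in\mathcal I$ is strong are at least $\gamma^3\Lambda_{i,n_{i,t}}$. If it is strong, then $T_i^*(\mu)\le n+2\bar T$ with conditional probability at least $1/2$, by Markov's inequality. Thus
$$\mathbb P(E_1\mid\mathcal H)\ge\mathbb P(E_0\mid\mathcal H)\sum_{i\in\mathcal I}\frac{\gamma^3\Lambda_{i,n_{i,t}}}2\ge\mathbb P(E_0\mid\mathcal H)\,\frac{\eta\gamma^3K}{16}\,e^{-(1-\eta/4)L}.$$
Since $Ke^{-L}=\delta$ and $e^L\ge K$, taking expectations yields
$$\mathbb P(F)\ge\delta\,\frac{\eta K^{\eta/4}}{48\log^3K}.$$
This exceeds $\delta$ for large $K$, a contradiction. ∎

Let $\Delta^*(K,\delta,\mu,\lambda)$ be the minimax lag. It is the infimum of the numbers $\Delta$ for which some strategy has $\mathbb P(T(\lambda)\le T^*(\mu)+\Delta)\ge1-\delta$ on every instance satisfying (i). Theorems 1 and 2, together with (7), determine it to first order.

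**Corollary 1.** *Let $K\to\infty$. Allow $\delta\le1/2$ and $\mu<\lambda$ to vary with $K$, provided that $\lambda$ stays bounded away from $1$ and $\log\log(e/\varepsilon)=o(L)$. Then*
$$\Delta^*(K,\delta,\mu,\lambda)=(1+o(1))\,\frac{K\log(K/\delta)}{\mathrm{kl}(\mu,\lambda)},$$
*and KL-Good-UCB attains this value without knowing $\mu$ or $\lambda$.*

### 3.2 Necessity of the Iterated Logarithm

On the event where (2) holds, $T(\lambda)-T^*(\lambda/2)=O(K\lambda^{-1}\log\log(1/\lambda))$ as $\lambda\to0$. No guarantee that is uniform over the levels can have a smaller order.

**Theorem 3.** *For every $K\ge2$ and every strategy, there is an instance satisfying (i) on which, almost surely,*
$$\limsup_{\lambda\to0}\frac{T(\lambda)-T^*(\lambda/2)}{\lambda^{-1}\log\log(1/\lambda)}\ge K-1.$$

**Proof.** Take $A=\{2,3,\dots\}$ and $\mathcal X=A\cup\{0\}$. For $l\in A$ put
$$p_l=(l!)^{-2},\qquad\bar p_l=\sum_{k>l}p_k\le\frac{2p_l}{(l+1)^2},\qquad\lambda_l=\Big(1-\frac1l\Big)p_l,\qquad t_l=\Big\lfloor\frac{K\log l}{p_l}\Big\rfloor.$$
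Give each item $l$ a uniformly random owner $j_l\in\{1,\dots,K\}$ and a sequence $(\chi_{l,n})_{n\ge1}$ of Bernoulli$(p_l)$ variables, all independent. Let $X_{i,n}$ be the largest $l$ with $j_l=i$ and $\chi_{l,n}=1$, or $0$ if there is none.

Given the owners, this defines an instance satisfying (i), in which item $l$ has mass between $p_l(1-\bar p_l)>\lambda_l$ and $p_l$. By Fubini's theorem, it suffices to prove the claim with random owners.

Let $\tau_l=\min\{n:\chi_{l,n}=1\}$. The series $\sum t_l\bar p_l$ and $\sum1/(l\log^2l)$ converge. By the Borel–Cantelli lemma, almost surely, for all large $l$,
$$\tau_l\le\frac{\log l+2\log\log l}{p_l}\le t_l<\min_{k>l}\tau_k.\tag{15}$$
For such $l$, item $l$ first appears at draw $\tau_l$ of its owner. The finitely many other items also appear eventually. Once the items $2,\dots,l$ are found, every missing mass is at most $\bar p_l\le\lambda_l/2$. Summing their discovery times gives
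$$T^*(\lambda_l/2)\le(1+o(1))\frac{\log l}{p_l}.$$

Let $\mathcal G_l$ be generated by the internal randomness of the strategy and by the variables $j_k,\chi_{k,n}$ with $k\le l$. Consider an auxiliary run of the strategy in which all $\chi_{k,n}$ with $k\ge l$ are replaced by $0$. Let $n_i^{(l)}$ be the number of its requests to expert $i$ in the first $t_l$ rounds. These numbers are $\mathcal G_{l-1}$-measurable. By convexity, the event $E_l=\{\tau_l>n^{(l)}_{j_l}\}\in\mathcal G_l$ satisfies
$$\mathbb P(E_l\mid\mathcal G_{l-1})=\frac1K\sum_{i=1}^K(1-p_l)^{n_i^{(l)}}\ge(1-p_l)^{t_l/K}\ge\frac{1-o(1)}l.$$
These conditional probabilities have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, $E_l$ occurs infinitely often almost surely.

When $E_l$ and (15) both hold, the true run coincides with the auxiliary run up to time $t_l$, by induction on the rounds. It has then not found item $l$, so $T(\lambda_l)>t_l$. Hence, infinitely often,
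$$T(\lambda_l)-T^*(\lambda_l/2)\ge(K-1-o(1))\frac{\log l}{p_l}.$$
Finally, $(\log l)/p_l\sim\lambda_l^{-1}\log\log(1/\lambda_l)$. ∎

## 4 Macroscopic Limit with Rare Items

Let $K$ be fixed. Suppose, in addition to (i), that expert $i$ is uniform on $N$ items, of which $Q_i^N$ are interesting. Bubeck et al. (2013) proved that Good-UCB matches the oracle to first order when the $Q_i^N$ are proportional to $N$. We allow any scale $a_N\to\infty$ with $a_N\le N$, and assume
$$Q_i^N/a_N\to q_i,\qquad1>q_1\ge\dots\ge q_K>0.$$
Fix $\lambda\in(0,q_1)$ and set $\lambda^N=\lambda a_N/N$. All limits of random variables in this section are in probability.

### 4.1 Macroscopic Behavior of the Oracle and of Good-UCB

The number $NR_{i,n}$ of undiscovered interesting items has mean $Q_i^N(1-1/N)^n$. It is a sum of negatively correlated indicators, so its variance is at most its mean. Thus
$$NR_{i,n}/a_N\to q_ie^{-x}\qquad\text{whenever }n/N\to x.\tag{16}$$
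By monotonicity in $n$, the limit found by Bubeck et al. for the oracle holds at every scale:
$$\frac{T^*(\lambda^N)}N\to\sum_{i:q_i>\lambda}\log\frac{q_i}\lambda.\tag{17}$$
In the same way, uniform sampling has the limit $K\log(q_1/\lambda)$, which is strictly larger unless all the $q_i$ are equal.

Good-UCB first queries each expert once. Its index at time $t$, for an expert with $n$ draws, is then the Good–Turing estimate plus $c_0\sqrt{\log(4t)/n}$, where $c_0$ is a tuning constant.

**Proposition 2.** *If $a_N=o(\sqrt{N\log N})$, then Good-UCB with any fixed $c_0>0$ satisfies*
$$T(\lambda^N)/N\to K\log(q_1/\lambda).$$

**Proof.** Fix $x>0$ and let $t=\lfloor xN\rfloor$. Let $i$ be the most requested expert up to time $t$, let $t'\le t$ be the time of its last request, and put $n=n_{i,t}-1\ge t/K-1$. Its Good–Turing estimate at time $t'$ was at most $Q_i^N/n$. Since it was selected, every expert $j$ satisfies
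$$c_0\sqrt{\frac{\log(4t')}{n_{j,t}}}\le\frac{Q_i^N}n+c_0\sqrt{\frac{\log(4t')}n}=(1+o(1))\,c_0\sqrt{\frac{\log(4t')}n}.$$
Here we used $t'\ge n$, and the $o(1)$ is uniform over the outcomes. So $n_{j,t}=(1+o(1))xN/K$ for all $j$. By (16), $\mathbb P(T(\lambda^N)\le t)$ tends to $1$ if $q_1e^{-x/K}<\lambda$, and to $0$ if $q_1e^{-x/K}>\lambda$. ∎

### 4.2 Macroscopic Optimality of KL-Good-UCB

**Corollary 2.** *If $a_N/\log\log N\to\infty$, then KL-Good-UCB with $\delta=1/\log N$ satisfies*
$$\frac{T(\lambda^N)}N\to\sum_{i:q_i>\lambda}\log\frac{q_i}\lambda.$$

**Proof.** Fix $\mu\in(0,\lambda)$ and let $\mu^N=\mu a_N/N$. By (2), with probability tending to $1$,
$$T^*(\lambda^N)\le T(\lambda^N)\le T^*(\mu^N)+O\Big(\frac{N\log\log N}{a_N}\Big).$$
The last term is $o(N)$. Apply (17) at both levels, and then let $\mu$ increase to $\lambda$. ∎

Comparing this with Proposition 2 shows that the factor $\lambda$ in (2) could not be obtained by a finer analysis of Good-UCB with a fixed tuning constant.

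## Appendix A. Proofs of Technical Lemmas

**Proof of Lemma 1.** For $b\in[0,1]$ let
$$G(b)=\sum_{k=0}^n\binom nkb^k(1-b)^{n-k}\frac{\pi_{n,k}}{(1-\lambda)^k}.$$
For $k\ge1$ we have $\int_0^1\binom nkb^{k-1}(1-b)^{n-k}\,db=1/k$. Therefore
$$M_n(\lambda)=\int_0^1\big(G(b)-(1-b)^n\big)\frac{db}b,$$
and the integrand is nonnegative. It suffices to find $b_1\in(0,1]$ such that
$$\log G(tb_1)\ge ty\qquad\text{for all }t\in(0,1].\tag{18}$$
Indeed, for $y\ge2$ this gives
$$M_n(\lambda)\ge\int_0^1\frac{e^{ty}-1}t\,dt=\sum_{k\ge1}\frac{y^k}{k\cdot k!}\ge\frac{e^y-1-y}y\ge\frac{e^y}{2y}.$$

Put $s=w/n$, $\beta=b/(1-\lambda)$ and $\alpha=1-b+\beta=1+\lambda\beta$. By (3),
$$G(b)=\alpha^{n_0}\prod_{x\in A_n}\big(\alpha^{O_n(x)}-\beta^{O_n(x)}\big).\tag{19}$$

*(a)* Take $b=\sigma(1-\nu/\lambda)$ with $0<\sigma\le s$, and set
$$g=\frac{1-\nu}{1-\lambda},\qquad a_0=\frac{\lambda-\nu}{\lambda(1-\nu)}=1-\frac\nu{\lambda g}\in(0,1).$$
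Then $\alpha=1-\sigma+\sigma g\ge g^\sigma$ and $\beta=\sigma ga_0$. Let $k\ge1$, and let $W$ be binomial with parameters $k$ and $\sigma$. Using $a_0^k\le a_0$ and then Jensen's inequality,
$$\alpha^k-\beta^k=\mathbb E\big[g^W(1-a_0^k\mathbf 1\{W=k\})\big]\ge\mathbb E\big[g^W(1-a_0)^{\mathbf 1\{W=k\}}\big]\ge g^{k\sigma}(1-a_0)^{\sigma^k}.$$
We insert this in (19) and use $\hat R_n(\sigma)\le\nu$:
$$\log G(b)\ge n\sigma\big(\log g+\hat R_n(\sigma)\log(1-a_0)\big)\ge n\sigma\Big(\log g+\nu\log\frac\nu{\lambda g}\Big)=n\sigma\,\mathrm{kl}(\nu,\lambda).$$
So (18) holds with $b_1=s(1-\nu/\lambda)$.

*(b)* The map $a(b)=\beta/\alpha=b/(1-\lambda+\lambda b)$ is an increasing concave bijection of $[0,1]$, and $\alpha=1/(1-\lambda a)$. For $0<a\le s$, (19) and the inequality $-\log(1-a^k)\le a^k/(1-a)$ give
$$\log G(b)=-n\log(1-\lambda a)+\sum_{x\in A_n}\log\big(1-a^{O_n(x)}\big)\ge na\Big(\lambda-\frac\nu{1-s}\Big).$$
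The condition on $s$ implies
$$\frac\nu{1-s}\le\frac{2\lambda\nu}{\lambda+\nu}\le\frac{\lambda+\nu}2,$$
so $\log G(b)\ge na(\lambda-\nu)/2$. Choose $b_1$ with $a(b_1)=s$. By concavity $a(tb_1)\ge ts$, and (18) follows. ∎

**Proof of Lemma 2.** As in McAllester and Ortiz (2003), we use the negative association of occupancy counts (Dubhashi and Ranjan, 1998). It implies that, for finitely many nonnegative functions $f_x$ that are all nondecreasing or all nonincreasing,
$$\mathbb E\prod_xf_x(O_n(x))\le\prod_x\mathbb Ef_x(O_n(x)).$$
Bounds on moment generating functions therefore carry over from the independent case. In particular, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) takes the following form. Suppose that the $f_x$ are monotone in the same direction, that each has range in an interval of length $1$, and that $\sum_x\operatorname{Var}f_x(O_n(x))\le V$. Then $\sum_xf_x(O_n(x))$ exceeds its mean by more than $\sqrt{2Vz}+z/3$ with probability at most $e^{-z}$.

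The sums below converge almost surely and in $L^1$, so Fatou's lemma extends these bounds to countable $A$. We write $p=P(x)$ and fix $z\ge1$.

*The missing mass.* We have $(1-p)^m\ge e^{-mp}(1-p^2)^m\ge e^{-mp}(1-mp^2)$. Together with $1-e^{-hp}\ge hpe^{-hp}$ and $mpe^{-mp}\le1/e$, this gives
$$(1-p)^m(1-e^{-hp})\ge hp\,e^{-(m+h)p}-p/e.$$
Hence
$$\mathbb Ee^{-hR_m}\le\prod_{x\in A}\big(1-(1-p)^m(1-e^{-hp})\big)\le e^{1/e}\,e^{-h\,r(m+h)}.$$
By Markov's inequality, $r(m+h)\le R_m+z/h$ except with probability $2e^{-z}$.

*The estimator.* Let $s=w/n$ and $f(k)=s^{k-1}\mathbf 1\{k\ge1\}$, so that $n\hat R_n(s)=\sum_{x\in A}f(O_n(x))$. Denote the mean of this sum by $V$. By the mean value theorem, and since $t^{1-1/n}\le t+1/n$ on $(0,1]$,
$$\mathbb Ef(O_n(x))=\frac{(1-p+sp)^n-(1-p)^n}s\le np\,e^{-(n-1)(1-s)p}\le np\,e^{-(n-w)p}+p.$$
Thus $V\le n\,r(n-w)+1$.

The function $f$ is not monotone, so we split it into two monotone parts, a device used for occupancy counts by Ohannessian and Dahleh (2012) and Ben-Hamou et al. (2017). Let $f_1(k)=\mathbf 1\{k\ge1\}$, which is nondecreasing, and $f_2=f-f_1$, which is nonincreasing with values in $[-1,0]$. Evaluated at $O_n(x)$, they satisfy
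$$\operatorname{Var}f_1\le np(1-p)^n\le\mathbb P(O_n(x)=1)\le\mathbb Ef,\qquad\operatorname{Var}f_2\le2\operatorname{Var}f+2\operatorname{Var}f_1\le4\,\mathbb Ef.$$
We apply Bernstein's inequality to each part. Except with probability $2e^{-z}$,
$$n\hat R_n(s)\le V+3\sqrt{2Vz}+\frac{2z}3\le\big(\sqrt V+3\sqrt z\big)^2\le\big(\sqrt{n\,r(n-w)}+4\sqrt z\big)^2.$$

*Union bound.* Let $Z$ be the smallest number in $[1,\infty]$ for which all the inequalities (5) and (6) hold. By the two tail bounds and (4),
$$\mathbb P(Z>z)\le(2\cdot3.1\cdot2.1+2\cdot2.1^2)\,e^{-z}\le22\,e^{-z}.$$
So $Z$ is stochastically dominated by $\log22$ plus a standard exponential variable. Therefore $\mathbb Ee^{Z/2}\le2\sqrt{22}<e^{5/2}$. ∎

## References

A. Ben-Hamou, S. Boucheron and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1):249–287, 2017.

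S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *Journal of Machine Learning Research*, 14:601–623, 2013. arXiv:1207.5259.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023. arXiv:2301.12767.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13(2):99–124, 1998.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

P. Lagrée, O. Cappé, B. Cautis and S. Maniu. Algorithms for online influencer marketing. arXiv:1702.05354, 2017.

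T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4:895–911, 2003.

M. I. Ohannessian and M. A. Dahleh. Rare probability estimation under regularly varying heavy tails. In *COLT*, 2012.

J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric and M. Valko. Rotting bandits are no harder than stochastic ones. In *AISTATS*, 2019. arXiv:1811.11043.
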